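# Sharp Error Bounds for Shallow Physics-Informed Neural Networks on the Ball without Lipschitz Constants

Claude

*Autonomous unpublished manuscript*

**Abstract.** Peng, Zhou, Zhang and Yao bounded the maximum error of a physics-informed neural network (PINN) by a small power of its expected residuals, times a power of the Lipschitz constants of the network and its residual. We determine when these constants can be removed for Poisson's equation on the unit ball of $\mathbb R^d$. Consider networks with one hidden layer of width $m$, unrestricted weights, and an arbitrary $C^2$ activation in each neuron. For the homogeneous problem, the largest ratio of the maximum error to the square root of the expected loss has exact order $(m^2/\log m)^{d/4}$ if $2\le d\le6$, and is infinite if $d\ge7$. For the $H^s$ error, $1/2\le s\le2$, the exact order is $(m^2/\log m)^{s-1/2}$ in every dimension $d\ge2$. The upper bounds extend to smooth solutions with an additional term independent of the network. Tanh networks attain the $H^s$ rate up to logarithms and, for $d\le6$, the maximum-norm rate up to $\sqrt m$ and logarithms. On the cube the ratio grows at least exponentially in $m$.

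*Keywords:* PINN, error bound, ridge functions, critical dimension, power sums

## 1. Introduction

A PINN [2] approximates the solution of
$$\mathcal L[u]=q\ \text{ in }\Omega,\qquad u=\tilde u\ \text{ on }\partial\Omega$$
by a network $F$ that makes
$$\mathrm{Loss}(F)=\|\mathcal L[F]-q\|_\Omega^2+\|F-\tilde u\|_{\partial\Omega}^2$$
small. Both norms are $L^2$ norms for the uniform probability measures, so this is the expected training loss.

Peng, Zhou, Zhang and Yao [1] introduced PINNs with prior dictionaries (PD-PINNs) and asked whether a small loss forces a small maximum error. For elliptic $\mathcal L$, their Theorem 2.4 gives an error of order $l^{d/(d+1)}\delta^{1/(d+1)}$ for small $\delta$. Here $\delta\le\sqrt{\mathrm{Loss}}$ is the larger of the two expected absolute residuals, and $l$ bounds the Lipschitz constants of $F$, $\mathcal L[F]$ and the data. They observe that a smooth activation makes $l$ finite. However, $l$ depends on the weights, and the loss does not control it. We ask whether the width can take the place of $l$, and at what cost.

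For general functions some extra hypothesis is unavoidable. The loss controls the $H^{1/2}$ error [4], and Müller and Zeinhofer [5, Theorem 8] proved that it controls no stronger $H^s$ norm. Stronger estimates have been obtained by adding Hölder penalties [3], imposing the boundary values exactly [5], or changing the norms in the loss [6]. The recent sharp maximum principles [7, 8] measure the boundary error in the maximum norm. Inverse inequalities for shallow networks are available under separation conditions on the hidden parameters [9, 10]. With free parameters, nearly cancelling neurons and neurons concentrated on boundary caps are known obstacles [10].

The closest work in method is that of Oskolkov [11, 12]. He showed that on the disc, $m$ ridge functions with collapsing directions approximate harmonic functions in $L^2$ almost as well as polynomials of degree $m^2$. The scale $m^2$ and the use of collapsing directions go back to him. We know of no earlier result in which the loss and the width alone bound the maximum error up to the boundary in the dimensions considered here.

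Let $\mathcal R_m$ be the class of functions
$$F(x)=\sum_{i=1}^m g_i(w_i\cdot x),\qquad |w_i|=1,\quad g_i\in C^2(\mathbb R).$$
It contains every network with one hidden layer of $m$ neurons and $C^2$ activations. In particular it contains the class $\mathcal T_m$ of tanh networks of width $m$. Put
$$\ell(F)=\big(\|\Delta F\|_\Omega^2+\|F\|_{\partial\Omega}^2\big)^{1/2},\qquad \Gamma(\mathcal F)=\sup_{0\ne F\in\mathcal F}\frac{\sup_\Omega|F|}{\ell(F)},\qquad \Lambda_m=\frac{m^2}{\log m}.$$
For Poisson's equation $\sqrt{\mathrm{Loss}(F)}=\ell(F-u)$. Thus $\Gamma$ is the best constant in a linear error bound when $u=0$. Throughout, $d\ge2$ and $m\ge2$ unless a single neuron is specified.

This paper makes two contributions.

1. **Error bounds on the unit ball.** For $d\le6$ we prove $\Gamma(\mathcal R_m)\le C\Lambda_m^{d/4}$ (Theorem 2.7). In every dimension we prove $\|F\|_{H^s}\le C\Lambda_m^{s-1/2}\ell(F)$ on $\mathcal R_m$ for $1/2\le s\le2$ (Theorem 2.3). Consequently, if $d\le6$ and Poisson's equation has a solution $u$ that is smooth up to the boundary, then for every $\eta\in(0,1)$ and $F\in\mathcal R_m$,
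$$\sup_\Omega|F-u|\le C_{u,\eta}\Big(\Lambda_m^{d/4}\,\mathrm{Loss}(F)^{1/2}+\mathrm{Loss}(F)^{(1-\eta)/2}\Big).$$

2. **Examples that mark the limits.** Both bounds on $\mathcal R_m$ are attained up to constants, including the logarithms. On the ball, $\Gamma(\mathcal R_1)=\infty$ for $d\ge7$, and a single tanh neuron already fails for $d\ge8$. A second hidden layer with suitable activations destroys the maximum-norm bound in every dimension. On the cube, $\Gamma(\mathcal R_m)\ge ce^{cm}$ and $\Gamma(\mathcal T_m)\ge ce^{c\sqrt m}$.

Section 2 proves the bounds, Section 3 constructs the examples, and Section 4 lists what remains open.

## 2. Methodology

In this section $\Omega=B$ is the unit ball and $\mathbb S=\partial B$. Constants $c,C>0$ depend only on $d$ and the Sobolev index, unless a subscript indicates otherwise. A bar over a class denotes its closure in $C^2(\bar\Omega)$. All our inequalities pass to such closures. In particular, it suffices to prove upper bounds for polynomial profiles $g_i$.

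### 2.1. Shallow networks and their loss

Let $\mathcal H_n$ be the space of spherical harmonics of degree $n$, and let $\mathcal P_n=\mathcal H_n\oplus\mathcal H_{n-2}\oplus\cdots$. Thus $\mathcal P_n$ consists of the polynomials on $\mathbb S$ of degree at most $n$ with the parity of $n$. The reproducing kernels of $\mathcal P_n$ and $\mathcal H_n$ are $K_n(w\cdot w')$ and $Z_n(w\cdot w')$, where
$$K_n=C_n^{d/2},\qquad Z_n=K_n-K_{n-2},$$
$C_n^{d/2}$ is the Gegenbauer polynomial, and $K_{-1}=K_{-2}=0$. We use the classical identities
$$Z_n'=(2n+d-2)K_{n-1},\qquad \big\langle K_n(w\cdot x),K_k(w'\cdot x)\big\rangle_B=\delta_{nk}\,\frac d{2n+d}\,K_n(w\cdot w').\tag{1}$$
For the first see [15, §4.7], and for the second see [13, 14].

For a real signed measure $\mu$ on $\mathbb S$, write $\mu(p)=\int p\,d\mu$. Let $\Pi_n\mu=\int Z_n(w\cdot x)\,d\mu(w)$ be its component in $\mathcal H_n$, and set
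$$[\mu]_n=\sup\{|\mu(p)|:p\in\mathcal P_n,\ \|p\|_{\mathbb S}\le1\},\qquad [\mu]_{-1}=[\mu]_{-2}=0.$$
Then
$$[\mu]_n^2=\iint K_n(w\cdot w')\,d\mu\,d\mu=\|\Pi_n\mu\|_{\mathbb S}^2+[\mu]_{n-2}^2.$$

Define $G_n=Z_n-b_nZ_{n-2}$, where $b_n=0$ for $n\le2$ and $b_n=\frac{2n+d-2}{2n+d-6}\le3$ for $n\ge3$. By (1),
$$G_n''=(2n+d-2)(2n+d-4)K_{n-2}.$$
Let $F\in\mathcal R_m$ have polynomial profiles. Expanding each profile in the basis $(G_n)$ gives a finite sum
$$F=\sum_nF_n,\qquad F_n(x)=\int G_n(w\cdot x)\,d\mu_n(w),$$
where each $\mu_n$ is supported on $\{w_1,\dots,w_m\}$. Put
$$h_n=\|\Pi_n\mu_n\|_{\mathbb S},\qquad r_n=[\mu_n]_{n-2},\qquad E_n=h_n^2+n^3r_n^2.$$

**Lemma 2.1.** *We have*
$$\|\Delta F\|_B^2\asymp\sum_n n^3r_n^2,\qquad \Pi_n(F|_{\mathbb S})=\Pi_n\mu_n-b_{n+2}\Pi_n\mu_{n+2},\qquad \sum_nE_n\le C\ell(F)^2.$$

*Proof.* By (1), the functions $\Delta F_n$ are orthogonal and
$$\|\Delta F_n\|_B^2=d(2n+d-2)^2(2n+d-4)\,r_n^2.$$
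The second formula follows from $F_n|_{\mathbb S}=\Pi_n\mu_n-b_n\Pi_{n-2}\mu_n$. It implies $h_n\le\|\Pi_nF\|_{\mathbb S}+3r_{n+2}$, which gives the third. ∎

### 2.2. Error bounds in Sobolev norms

We need the polynomials of Halász from the theory of power sums (see [16]). For each $k\ge1$ there is a real polynomial $\varphi_k$ of degree at most $k$ with
$$\varphi_k(0)=1,\qquad\varphi_k(1)=0,\qquad|\varphi_k(z)|\le e^{C/k}\quad(|z|\le1).\tag{2}$$
To construct it, consider
$$t(\theta)=1-\Big(\frac{\sin((k+1)\theta/2)}{(k+1)\sin(\theta/2)}\Big)^2\in[0,1],\qquad|\theta|\le\pi.$$
We have $t\ge c(k\theta)^2$ for $|\theta|\le2\pi/k$, and $t\ge1-(\pi/(k\theta))^2$ otherwise. Hence $\int\log t\ge-C/k$. The Fejér–Riesz theorem gives $t=|g(e^{i\theta})|^2$ for a real polynomial $g$ without zeros in the open disc. Then $|g(0)|\ge e^{-C/k}$, and $\varphi_k=g/g(0)$ satisfies (2).

**Lemma 2.2.** *There is $A=A(d)$ such that, if $\mu$ has at most $m$ atoms and $n\ge4m$, then*
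$$[\mu]_n\le e^{Am^2/n}[\mu]_{n-2}.$$

*Proof.* Write $\mu=\sum_ic_i\delta_{w_i}$. Let $(a,b)$ be a uniformly random orthonormal pair in $\mathbb R^d$, and let $\zeta=a+\mathrm ib$. Put $z_i=\zeta\cdot w_i$ and $s(l)=\sum_ic_iz_i^l$, so that $|z_i|\le1$. With $k=\lfloor n/(4m)\rfloor$, expand
$$\prod_{i}\varphi_k(z_i^2t)=1+\sum_{j=1}^{mk}\alpha_jt^j.$$
This polynomial vanishes at $z_i^{-2}$ whenever $z_i\neq0$, and $n-2mk\ge n/2$. Therefore $s(n)=-\sum_j\alpha_js(n-2j)$. By (2) and Parseval's identity, $\sum_j|\alpha_j|^2\le e^{Cm^2/n}-1$. Thus
$$|s(n)|^2\le\big(e^{Cm^2/n}-1\big)\sum_{j=1}^{mk}|s(n-2j)|^2.$$

The function $w\mapsto(\zeta\cdot w)^l$ is a spherical harmonic with squared norm $l!/(d/2)_l$. Schur's lemma for $O(d)$ gives
$$\mathbb E|s(l)|^2=\gamma_l\|\Pi_l\mu\|_{\mathbb S}^2,\qquad\gamma_l=\frac{l!}{(d/2)_l\dim\mathcal H_l}.$$
Since $\gamma_l\asymp\gamma_n$ for $n/2\le l\le n$, taking expectations yields
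$$\|\Pi_n\mu\|_{\mathbb S}^2\le C\big(e^{Cm^2/n}-1\big)[\mu]_{n-2}^2.$$
Finally, $1+C(x-1)\le x^C$ for $x,C\ge1$. ∎

Set $n_*=\max(2A,4)\Lambda_m\ge4m$. Lemma 2.2 gives
$$h_n^2\le m\,r_n^2\qquad(n>n_*).\tag{3}$$
Beyond degree $n_*$, a network therefore cannot carry a harmonic component without paying for it in the PDE loss.

Call $\mathcal L=\sum a_{ij}\partial_{ij}+\sum b_i\partial_i+c$ *admissible* if $(a_{ij})$ is continuous and positive definite on $\bar B$, the other coefficients are bounded, and $c\le0$.

**Theorem 2.3 (Sobolev error bounds).** *Let $F\in\overline{\mathcal R}_m$.*

1. *If $1/2\le s\le2$, then $\|F\|_{H^s(B)}\le C\Lambda_m^{s-1/2}\ell(F)$.*
2. *If $\mathcal L$ is admissible, then $\|F\|_{H^2(B)}\le C_{\mathcal L}\big(\|\mathcal L[F]\|_B+m^3\|F\|_{\mathbb S}\big)$.*

*Proof.* For (1) we use the standard estimate [17]
$$\|F\|_{H^s(B)}\le C\big(\|\Delta F\|_B+\|F\|_{H^{s-1/2}(\mathbb S)}\big),\qquad\|F\|^2_{H^{\sigma}(\mathbb S)}\asymp\sum_n(1+n)^{2\sigma}\|\Pi_nF\|_{\mathbb S}^2.$$
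Split the sum at $n_*$. Lemma 2.1 and (3) give
$$\|F\|^2_{H^{s-1/2}(\mathbb S)}\le Cn_*^{2s-1}\|F\|_{\mathbb S}^2+Cm\,n_*^{2s-4}\|\Delta F\|_B^2.$$
This proves (1), because $m\le n_*^3$.

For $n\ge4m^2$, apply Lemma 2.2 at degree $n$ to both $\mu_n$ and $\mu_{n+2}$. It gives
$$\|\Pi_nF\|_{\mathbb S}^2\le C\frac{m^2}n(r_n^2+r_{n+2}^2).$$
Hence, for every $M\ge4$,
$$\|F\|^2_{H^{3/2}(\mathbb S)}\le CM^3m^6\|F\|_{\mathbb S}^2+CM^{-1}\|\Delta F\|_B^2.$$
By [18, Lemma 9.17] and an $H^2$ extension of the boundary values,
$$\|F\|_{H^2(B)}\le C_{\mathcal L}\big(\|\mathcal L[F]\|_B+\|F\|_{H^{3/2}(\mathbb S)}\big).$$
Choose $M$ large in terms of $\mathcal L$ and absorb the term containing $\Delta F$. ∎

### 2.3. Error bounds in the maximum norm

Sobolev embedding does not give the sharp maximum-norm bound, and for $d\ge4$ it gives no bound at all. We estimate each $F_n$ directly. The main tool is a matrix version of the power sum inequality used in Lemma 2.2. Its constant does not depend on the size of the matrices. We write $\|\cdot\|_2$ for the Hilbert–Schmidt norm.

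**Lemma 2.4.** *Let $Y_j=\sum_{i=1}^Mz_i^jA_i$, where $|z_i|=1$ and the $A_i$ are complex $D\times D$ matrices of rank at most one. If $N\ge2M$, then, with an absolute constant $C$,*
$$|\operatorname{tr}Y_0|^2\le\frac{CM^2}{N\log N}\Big(\|Y_0\|_2^2+N\sum_{j=1}^N\|Y_j\|_2^2\Big).$$

*Proof.* Let $u_i$ span the range of $A_i$, and let $\mathcal E$ be the span of the $\mathbb C^D$-valued sequences $(z_i^ju_i)_{j\ge0}$. Then $\dim\mathcal E\le M$. The backward shift $\mathsf T$ is diagonalizable on $\mathcal E$, with eigenvalues among the $z_i$. Put $k=\lfloor N/(2M)\rfloor$ and $\rho=9^{-1/k}$. Consider the Hermitian forms
$$a(s)=|s_0|^2,\qquad b(s)=\sum_{j\ge1}\rho^{2j}|s_j|^2\qquad(s\in\mathcal E).$$
We have $b(s)=(a+b)(\rho\mathsf Ts)$. Hence $b$ is positive definite and $\det(a+b)=\rho^{-2\dim\mathcal E}\det b$. The eigenvalues $\lambda_i\ge0$ of $a$ relative to $b$ therefore satisfy
$$\sum_i\log(1+\lambda_i)\le2M\log(1/\rho)\le18M^2/N.\tag{4}$$

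Next we truncate $b$. The operator $U=(\rho\mathsf T)^k$ is a contraction for $b$, and $\prod_{i\le M}(U-\xi_i)=0$ with $\xi_i=(\rho z_i)^k$ and $|\xi_i|=1/9$. Newton's interpolation formula gives
$$U^{2M}=\sum_{j=0}^{M-1}c_j\prod_{i\le j}(U-\xi_i),$$
where $c_j$ is a sum of $\binom{2M}j$ monomials of degree $2M-j$ in $\xi_1,\dots,\xi_{j+1}$. Thus
$$\|U^{2M}\|\le9^{-M-1}\sum_j\binom{2M}j2^j\le\frac19.$$
Since $b(U^{2M}s)$ is the part of $b(s)$ with $j>2Mk$, we obtain
$$b(s)\le2\sum_{j=1}^N|s_j|^2.\tag{5}$$

Give $\mathcal E$ the squared norm $a+Nb$. The matrix $Y_0$ is the composition of the map $y\mapsto(Y_jy)_{j\ge0}$ from $\mathbb C^D$ to $\mathcal E$ with the evaluation $s\mapsto s_0$. By (5), the squared Hilbert–Schmidt norm of the first map is at most
$$\|Y_0\|_2^2+2N\sum_{j=1}^N\|Y_j\|_2^2.$$
By concavity of the logarithm and (4), that of the second map is
$$\sum_i\frac{\lambda_i}{\lambda_i+N}\le\sum_i\frac{\log(1+\lambda_i)}{\log(1+N)}\le\frac{18M^2}{N\log N}.$$
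The trace of a composition is bounded by the product of the Hilbert–Schmidt norms. ∎

The general bound $\|Y\|_\infty^2\le Cn^{d-2}\|Y\|_{\mathbb S}^2$ for $Y\in\mathcal H_n$ can now be improved when $Y$ is the dominant component of a sparse measure.

**Lemma 2.5.** *Let $d\ge3$. If $\mu$ has at most $m$ atoms and $n\ge32m$, then*
$$\|\Pi_n\mu\|_\infty^2\le C\,\frac{m^2n^{(d-4)/2}}{\log n}\big([\mu]_n^2+n[\mu]_{n-2}^2\big)+Cn^{d-2}[\mu]_{n-2}^2.$$

*Proof.* By rotation it suffices to estimate $\Pi_n\mu(e_1)$. Write $w=(\cos\theta,\omega\sin\theta)$ with $\theta\in[0,\pi]$ and $\omega\in\mathbb S^{d-2}$, choosing $\omega$ arbitrarily at the poles. Put
$$J=\lfloor\sqrt n/4\rfloor,\qquad N=\lfloor n/8\rfloor,\qquad\Phi=\varphi_J^{2J}.$$
By (2), $\Phi$ has degree at most $n/8$, satisfies $\Phi(0)=1$, vanishes to order at least $2J$ at $1$, and is bounded by $C$ on the unit disc. Define
$$t_j(\theta)=\operatorname{Re}\big[e^{\mathrm i(n-2j)\theta}\Phi(e^{-2\mathrm i\theta})\big],\qquad0\le j\le N.$$
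This is a cosine polynomial whose frequencies lie in $[n/2,n-2j]$ and have the parity of $n$. It vanishes to order at least $2J$ at $0$ and $\pi$. As a polynomial in $\cos\theta$ it is therefore divisible by $\sin^{2J}\theta$. Consequently
$$t_j(\theta)p(\omega)\in\mathcal P_{n-2j}$$
for every real homogeneous polynomial $p$ of degree $2J$ on $\mathbb R^{d-1}$.

The functions $e^{-2\mathrm ij\theta}$ are orthogonal on $[0,\pi]$, and $\sin^{d-2}\theta\le1$. So for such polynomials $p_j$,
$$\Big\|\sum_jt_jp_j\Big\|_{\mathbb S}^2\le C\sum_j\|p_j\|^2_{\mathbb S^{d-2}}.\tag{6}$$

Let $v(\omega)\in\mathbb R^D$ list an orthonormal basis of the homogeneous polynomials of degree $J$ on $\mathbb S^{d-2}$. Then $D\asymp n^{(d-2)/2}$, $|v(\omega)|^2=D$, and the mean of $vv^{\top}$ is the identity. Hence $\|v^\top Xv\|^2_{\mathbb S^{d-2}}\le D\|X\|_2^2$ for every real matrix $X$. Define
$$Y_j=\int t_j(\theta)\,v(\omega)v(\omega)^\top d\mu.$$
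Test $\mu$ against $t_0\,v^\top Y_0v\in\mathcal P_n$ and against $\sum_{j=1}^Nt_j\,v^\top Y_jv\in\mathcal P_{n-2}$. With (6), this gives
$$\|Y_0\|_2^2\le CD[\mu]_n^2,\qquad\sum_{j=1}^N\|Y_j\|_2^2\le CD[\mu]_{n-2}^2.$$

Each atom of $\mu$ contributes two terms to $Y_j$ of the form in Lemma 2.4, with $z=e^{\pm2\mathrm i\theta}$. Apply that lemma with $M=2m$. Since $\operatorname{tr}Y_0=D\mu(t_0)$, we get
$$|\mu(t_0)|^2\le\frac{Cm^2}{Dn\log n}\big([\mu]_n^2+n[\mu]_{n-2}^2\big).\tag{7}$$

The leading term of $t_0$ is $\cos n\theta$. That of $Z_n(\cos\theta)$ is $\beta_n\cos n\theta$, where $\beta_n=2(d/2)_n/n!\le Cn^{(d-2)/2}$. Hence $\beta_nt_0-Z_n$ belongs to $\mathcal P_{n-2}$. It is the orthogonal projection of $\beta_nt_0$ onto that space, so its norm is at most $C\beta_n$. Therefore
$$|\Pi_n\mu(e_1)|=|\mu(Z_n)|\le C\beta_n\big(|\mu(t_0)|+[\mu]_{n-2}\big),$$
and (7) completes the proof. ∎

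The next lemma supplies summability over the high degrees.

**Lemma 2.6.** *Let $d\le6$ and $m\ge4$. For $n\ge2$,*
$$\|F_n\|_\infty^2\le2\|\Pi_n\mu_n\|_\infty^2+Cn^{d-2}r_n^2,\tag{8}$$
*and for $n\ge m^2$,*
$$\|F_n\|_\infty^2\le Cm^{d-1/2}n^{(d-3)/2}r_n^2.\tag{9}$$

*Proof.* For $n\ge3$ and $d=2,3,4,5,6$, the polynomial $G_n$ equals, respectively,
$$2T_n-2b_nT_{n-2},\quad(2n+1)(P_n-P_{n-2}),\quad2(n+1)T_n,\quad\tfrac{(2n+1)(2n+3)}3P_n,\quad\tfrac{(n+1)(n+2)}2U_n.$$
Here $T_n,U_n$ are Chebyshev polynomials and $P_n$ is the Legendre polynomial. On $[-1,1]$ we have the classical bounds [15, §§7.3, 7.33]
$$|P_n-P_{n-2}|\le Cn^{-1/2},\qquad(1-t^2)^{1/4}|P_n(t)|\le Cn^{-1/2},\qquad(1-t^2)^{1/2}|U_n(t)|\le1.$$
It follows that
$$|G_n(t)|\le Cn^{(d-2)/2}(1-t^2)^{-\gamma},\qquad\gamma=\max(d-4,0)/4.$$

Fix $x=\rho e$ with $0\le\rho\le1$ and $e\in\mathbb S$, and let $\psi(w)=G_n(x\cdot w)\in\mathcal P_n$. Since $1-\rho^2\cos^2\theta\ge\sin^2\theta$ and $8\gamma\le d-2$,
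$$\|\psi\|_{L^4(\mathbb S)}^2\le Cn^{d-2}.\tag{10}$$
The component of $\psi$ in $\mathcal H_n$ is $\rho^nZ_n(e\cdot w)$. The remainder lies in $\mathcal P_{n-2}$ and has norm at most $\|\psi\|_{\mathbb S}$. As $F_n(x)=\mu_n(\psi)$, this proves (8).

For (9) we use a cutoff built from a Christoffel function, as Ostrovskii [19] does on the circle. Let $k=\lfloor n/m^2\rfloor$. Let $f_1,f_2,\dots$ be an orthonormal basis of the span of the functions $K_k(w_i\cdot w)$, $i\le m$, and put
$$\chi=\frac1{K_k(1)}\sum_jf_j^2\in\mathcal P_{2k}.$$
The reproducing property gives $0\le\chi\le1$ and $\chi(w_i)=1$. The mean of $\chi$ is at most $m/K_k(1)\le Cmk^{1-d}$.

Applying Lemma 2.2 $k+1$ times gives $[\mu_n]_{n+2k}\le e^{2A}r_n$. Hence, by (10),
$$|F_n(x)|^2=|\mu_n(\psi\chi)|^2\le Cr_n^2\|\psi\|_{L^4}^2\|\chi\|_{L^4}^2\le Cr_n^2\,n^{d-2}(mk^{1-d})^{1/2}.$$
This is (9). ∎

**Theorem 2.7 (Maximum-norm error bound).** *If $2\le d\le6$ and $F\in\overline{\mathcal R}_m$, then*
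$$\sup_B|F|\le C\Big(\frac{m^2}{\log m}\Big)^{d/4}\ell(F).$$

*Proof.* The classes $\mathcal R_m$ increase with $m$, so we may assume that $m$ is large enough that $32m\le n_*\le m^2$. We find numbers $\kappa_n$ with
$$\|F_n\|_\infty^2\le C\kappa_nE_n,\qquad\sum_n\kappa_n\le C\Lambda_m^{d/2}.$$
The theorem then follows from the Cauchy–Schwarz inequality and Lemma 2.1.

*Degrees $n\le32m$.* Use (8) and $\|\Pi_n\mu_n\|_\infty^2\le h_n^2\dim\mathcal H_n$; the cases $n=0,1$ are immediate. We may take $\kappa_n=(n+1)^{d-2}$, whose sum over this range is $O(m^{d-1})$. When $d=2$, use this choice for all $n\le n_*$. The sum is then $O(\Lambda_m)$.

*Degrees $32m<n\le n_*$, for $d\ge3$.* By (8) and Lemma 2.5 we may take
$$\kappa_n=\Lambda_mn^{(d-4)/2}+n^{d-5}.$$
The sum over this range is $O(\Lambda_m^{d/2})$.

*Degrees $n_*<n\le m^2$.* By (8) and (3) we may take $\kappa_n=mn^{d-5}\le mn^{(d-4)/2}$. The sum is $O(m^{d-1}\log m)$.

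*Degrees $n>m^2$.* By (9) we may take $\kappa_n=m^{d-1/2}n^{(d-9)/2}$. This series converges because $d<7$. Its sum is $O(m^{2d-15/2})$, which is $O(m^{d-3/2})$.

All four sums are $O(\Lambda_m^{d/2})$. ∎

**Corollary 2.8.** *Let $2\le d\le6$, and let $u\in C^2(\bar B)$ solve Poisson's equation. For $k\ge1$, let $\delta_k(u)$ be the $C^2(\bar B)$ distance from $u$ to $\mathcal R_k$. If $F\in\overline{\mathcal R}_m$ and $\varepsilon=\sqrt{\mathrm{Loss}(F)}$, then*
$$\sup_B|F-u|\le C\Lambda_{m+k}^{d/4}\big(\varepsilon+\delta_k(u)\big).\tag{11}$$
*If $u\in C^\infty(\bar B)$ and $0<\eta<1$, then*
$$\sup_B|F-u|\le C_{u,\eta}\big(\Lambda_m^{d/4}\varepsilon+\varepsilon^{1-\eta}\big).$$
*For an admissible operator in place of $\Delta$, inequality (11) holds with the extra factor $C_{\mathcal L}(m+k)^3$.*

*Proof.* For $G\in\mathcal R_k$, apply Theorem 2.7 to $F-G$ and use $\ell(F-G)\le\varepsilon+C\|u-G\|_{C^2}$. This gives (11). For an admissible operator, first use $\ell(F-G)\le C\|F-G\|_{H^2}$ and Theorem 2.3(2).

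Polynomials of degree $n$ belong to $\mathcal R_k$ for $k=\binom{n+d-1}{d-1}$. For smooth $u$, Jackson's theorem therefore gives $\delta_k(u)\le C_{u,\eta}k^{-d/(2\eta)}$. If $\varepsilon>0$, take $k=\lceil\varepsilon^{-2\eta/d}\rceil$ and use $\Lambda_{m+k}\le C(\Lambda_m+k^2)$. If $\varepsilon=0$, then $F=u$. ∎

We make three remarks on the scope of these bounds.

- If $u$ is a polynomial or a trigonometric polynomial, then $\delta_k(u)=0$ for some $k$. In that case (11) is linear in $\sqrt{\mathrm{Loss}}$.

- The bounds cover PD-PINNs with one hidden layer of width $m$ and polynomial words of degree at most $p$. If $\tilde g^{(|\alpha|)}=g$, then
$$x^\alpha g(w\cdot x)=\partial_w^\alpha\,\tilde g(w\cdot x).\tag{12}$$
Replacing this derivative by finite differences at the points $w+h\beta$, $|\beta|\le p$, shows that such a network lies in $\overline{\mathcal R}_{m'}$ with $m'=m\binom{p+d}d$.

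- By Theorem 2.3(2), weighting the boundary loss by $m^6$ makes the loss control the $H^2$ norm on $\mathcal R_m$. Theorem 3.1 shows that no smaller power of $m$ does so for the Laplacian.

## 3. Examples

All examples have exact solution $u=0$. Except in Section 3.4, the domain is $B$. Put $y=1-x_1$, so that $0\le y\le2$ and $x_2^2\le2y$ on $\bar B$. Fix $\vartheta\in C_c^\infty(1/2,1)$ with $\vartheta\ge0$ and $\int\vartheta=1$. For large $\lambda$, consider the harmonic functions
$$V_\lambda=\operatorname{Re}e^{-\lambda(y-\mathrm ix_2)},\qquad W_\lambda=\int\vartheta(t)V_{t\lambda}\,dt.$$
Both equal $1$ at $e_1$. We have $|V_\lambda|\le e^{-\lambda y}$, and integration by parts gives $|W_\lambda|\le C(1+\lambda|y-\mathrm ix_2|)^{-d}$. The subsets $\{y\le t\}$ and $\{|y-\mathrm ix_2|\le t\}$ of $\mathbb S$ have measures $O(t^{(d-1)/2})$ and $O(t^{d/2})$. Hence
$$\|V_\lambda\|_{\mathbb S}\le C\lambda^{-(d-1)/4},\qquad\|W_\lambda\|_{\mathbb S}\le C\lambda^{-d/4}.\tag{13}$$

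Let $V$ be either function. Since $|\nabla V|\le\lambda$, we have $\|V\|_{\mathbb S}\ge c\lambda^{-(d-1)/2}$. The expansion
$$V_\lambda=e^{-\lambda}\sum_n\frac{\lambda^n}{n!}\operatorname{Re}(x_1+\mathrm ix_2)^n$$
shows that the harmonics of $V$ of degree below $\lambda/4$ contribute $O(e^{-c\lambda})$. For $1/2<s\le2$, the trace theorem then gives $\|V\|_{H^s(B)}\ge c\lambda^{s-1/2}\|V\|_{\mathbb S}$. Therefore any $F$ with $\|F-V\|_{C^2(\bar B)}\le C\lambda^{-d}$ satisfies, for large $\lambda$,
$$\sup_B|F|\ge\tfrac12,\qquad\ell(F)\le C\|V\|_{\mathbb S},\qquad\|F\|_{H^s(B)}\ge c\lambda^{s-1/2}\ell(F).\tag{14}$$
It remains to construct such $F$ with few neurons. Constant functions take care of bounded $m$ and of $s=1/2$.

### 3.1. Free activations

**Theorem 3.1.** *On the ball, for $1/2\le s\le2$,*
$$\Gamma(\mathcal R_m)\ge c\Lambda_m^{d/4},\qquad\sup_{0\ne F\in\mathcal R_m}\frac{\|F\|_{H^s(B)}}{\ell(F)}\ge c\Lambda_m^{s-1/2}.$$

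*Proof.* We use the standard Chebyshev approximation of the exponential (see [20]). Let $X$ be the difference of two independent Poisson variables of mean $\lambda/2$. Since $\mathbb E\cos X\theta=e^{\lambda(\cos\theta-1)}$,
$$e^{-\tau}=\mathbb E\,T_{|X|}(1-\tau/\lambda)\qquad(0\le\tau\le2\lambda).$$
Let $Q$ be the polynomial obtained by keeping the terms with $|X|\le k$, where $k\le\lambda$. We have
$$\|T_j\|_{C^2[-1,1]}\le Cj^4\ \ (j\ge1),\qquad\mathbb EX^8\le C\lambda^4,\qquad\mathbb P(|X|>k)\le2e^{-k^2/(4\lambda)}.$$
By the Cauchy–Schwarz inequality,
$$\|Q-e^{-\tau}\|_{C^2[0,2\lambda]}\le C\lambda^2e^{-k^2/(8\lambda)}.$$

Take $k=\lceil\sqrt{8(d+4)\lambda\log\lambda}\,\rceil$ and
$$F=\int\vartheta(t)\,Q(t\lambda y)\cos(t\lambda x_2)\,dt.$$
Then $\|F-W_\lambda\|_{C^2}\le C\lambda^{-d}$. Moreover, $F=\sum_{j\le k}x_1^jg_j(x_2)$ with smooth $g_j$. By (12) it is a limit of ridge sums with the $k+1$ directions $e_2+jhe_1$, $0\le j\le k$. Thus $F\in\overline{\mathcal R}_m$ for $\lambda=c\Lambda_m$. Now use (13) and (14). ∎

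### 3.2. Tanh networks

**Theorem 3.2.** *On the ball, for $1/2\le s\le2$,*
$$\Gamma(\mathcal T_m)\ge c\Big(\frac{m^2}{\log^3m}\Big)^{(d-1)/4},\qquad\sup_{0\ne F\in\mathcal T_m}\frac{\|F\|_{H^s(B)}}{\ell(F)}\ge c\Big(\frac{m^2}{\log^3m}\Big)^{s-1/2}.$$

*Proof.* **Step 1: limits of tanh networks.** Every real exponential lies in $\overline{\mathcal T}_1$, because
$$e^{\xi\cdot x}=\lim_{\beta\to\infty}\tfrac12e^{2\beta}\big(1+\tanh(\xi\cdot x/2-\beta)\big).$$
Let $z$ be a complex affine function of $x$, and let $\omega$ range over the $(2p+1)$-th roots of unity. For $0\le j\le p$ and real $t\to0$,
$$\frac1{2p+1}\sum_\omega\omega^{-j}e^{t(\omega z+\bar\omega\bar z)}=\frac{t^jz^j}{j!}+O(t^{j+1}).$$
The exponentials on the left are real and do not depend on $j$. Hence
$$e^{\xi\cdot x}\operatorname{Re}Q(z)\in\overline{\mathcal T}_{2p+1}\quad\text{for every complex polynomial $Q$ of degree at most }p.\tag{15}$$

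**Step 2: a cutoff on a parabola.** Let $s_k(z)=\sum_{j\le k}z^j/j!$ and $f(z)=e^{-z}s_k(z)$. These sections have long been studied on parabolic regions [21], and we prove the estimates we need. Suppose
$$z=a+\mathrm ib,\qquad a\ge0,\qquad b^2\le10^{-4}a/k.\tag{16}$$
Then $|z|\le a+10^{-4}/(2k)$. Since $f'(z)=-e^{-z}z^k/k!$, we get $|f'|,|f''|\le2$.

If $a\le k/10$, then $|z|\le k/9$, and $k!\ge(k/e)^k$ gives
$$|f-1|+|f'|+|f''|\le Ck3^{-k}.$$

If $a\ge k/10$, we claim that $|f|\le1$. For $a\ge4k$ this follows from $|s_k(z)|\le2^ke^{|z|/2}$. For $k/10\le a\le4k$ we have $|b|\le0.02$, and
$$1-f(z)=\frac{z^{k+1}}{k!}\int_0^1t^ke^{-tz}\,dt.$$
The argument of this number has absolute value at most $(k+1)|b|/a+|b|<1/2$. Its modulus is at most $(|z|/a)^{k+1}(1-f(a))<1.01$. Since $1.01<2\cos(1/2)$, the claim follows.

**Step 3: the network.** Take
$$k=\lceil10(d+5)\log\lambda\rceil,\qquad N=\lceil100\sqrt{2\lambda k}\,\rceil,\qquad z=\lambda y+\mathrm i\lambda x_2/N.$$
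Because $x_2^2\le2y$, condition (16) holds on $\bar B$. Define
$$F=\operatorname{Re}\big[e^{-\lambda(y-\mathrm ix_2)}f(z)^N\big]=e^{-(N+1)\lambda y}\operatorname{Re}\big[s_k(z)^N\big].$$
Apply Step 2 separately on $\{\lambda y\le k/10\}$ and on its complement. It gives
$$\|F-V_\lambda\|_{C^2}\le C\lambda^2N^2\big(k3^{-k}+e^{-k/10}\big)\le C\lambda^{-d}.$$
By (15), $F\in\overline{\mathcal T}_{2kN+1}$, and $2kN+1\le C\lambda^{1/2}\log^{3/2}\lambda$. Choose $\lambda=cm^2/\log^3m$ and use (13) and (14). ∎

### 3.3. Higher dimensions and a second hidden layer

**Theorem 3.3.** *On the ball:*

1. *$\Gamma(\mathcal R_1)=\infty$ for $d\ge7$, and $\Gamma(\mathcal T_1)=\infty$ for $d\ge8$.*
2. *For every $d\ge2$, $\Gamma$ is infinite for networks with hidden layers of widths $d$ and $1$ and suitable fixed smooth activations.*
3. *For $d\ge5$, $\Gamma$ is infinite for tanh networks with hidden layers of widths $2d$ and $1$.*

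*Proof.* (1) Under the uniform measure on $B$, the variable $y$ has density at most $Cy^{(d-1)/2}$. The function $F=1-\tanh(y/t)$ therefore satisfies $F(e_1)=1$ and $\|F\|_{H^2}^2\le Ct^{(d-7)/2}$. For $d\ge8$ this tends to zero with $t$.

For $d\ge7$, choose a smooth $\phi$ equal to $0$ on $(-\infty,1]$ and to $1$ on $[2,\infty)$. Let $F=\phi(T^{-1}\log(1/y))$, extended by $1$ for $y\le0$. Then $F(e_1)=1$, and as $T\to\infty$,
$$\|F\|_{H^2}^2\le Ce^{-T}+\frac C{T^2}\int_{e^{-2T}}^{e^{-T}}y^{3}\,y^{-4}\,dy\le\frac CT.$$
In both cases $\ell(F)\le C\|F\|_{H^2}\to0$.

(2) Let $R=|x-(1+t)e_1|^2/t^2$. It is computed by $d$ neurons with the square activation, and $R\ge1$ on $\bar B$. Put
$$F=R^{1-d/2}\ \ (d\ge3),\qquad F=1+\frac{\log R}{2\log t}\ \ (d=2).$$
One further neuron computes $F$, using a smooth activation that agrees with $R^{1-d/2}$ or $\log R$ on $[1,\infty)$. The function $F$ is harmonic, $F(e_1)=1$, and $\|F\|_{\mathbb S}\to0$ as $t\to0$.

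(3) Since $x_i^2=\lim_{h\to0}h^{-2}(e^{hx_i}+e^{-hx_i}-2)$, we have $|x|^2\in\overline{\mathcal T}_{2d}$. Hence $F=1-\tanh(|x|^2/t^2)$ lies in the closure of the stated class. It satisfies $F(0)=1$ and $\ell(F)^2\le Ct^{d-4}$. ∎

The examples in (1) tend to zero in $H^2$, so they apply to every admissible operator. Together with Theorems 2.3 and 2.7, they show that the threshold between $d=6$ and $d=7$ for $\mathcal R_m$ is the same for all these operators.

### 3.4. The cube

The regularity constant $R_\Omega$ of [1] is positive for both the ball and the cube. Once the Lipschitz constant is removed, the two domains behave very differently.

**Theorem 3.4.** *If $\Omega=(0,1)^d$, then $\Gamma(\mathcal R_m)\ge ce^{cm}$ and $\Gamma(\mathcal T_m)\ge ce^{c\sqrt m}$.*

*Proof.* Let $L_j$ be the Laguerre polynomials, and put $\rho=\mathrm i/(2+\mathrm i)$, so that $|\rho|=5^{-1/2}$. Their generating function gives
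$$g(\tau):=e^{-(1+\mathrm i)\tau}=(1-\rho)\sum_{j\ge0}\rho^je^{-\tau}L_j(2\tau).$$
We have $|e^{-\tau}L_j(2\tau)|\le1$ for $\tau\ge0$ [15, §7.21] and $L_j'=-\sum_{i<j}L_i$. So the partial sum $g_k$ over $j\le k$ satisfies $\|g-g_k\|_{C^2[0,\infty)}\le C2^{-k}$.

The function
$$V=\operatorname{Re}\big[g(\lambda x_1)\overline{g(\lambda x_2)}\big]=e^{-\lambda(x_1+x_2)}\cos\lambda(x_1-x_2)$$
is harmonic, with $V(0)=1$ and $\|V\|_{\partial\Omega}^2\le C/\lambda$. Define $F$ by replacing $g$ with $g_k$, and take $\lambda=2^{k/3}$. Then $\|F-V\|_{C^2}\le C/\lambda$. Hence $\sup|F|/\ell(F)\ge c2^{k/6}$ for large $k$.

Now $F=e^{-\lambda(x_1+x_2)}p(x_1,x_2)$, where $p$ has degree at most $k$ in each variable. Viewed as a polynomial of degree at most $2k$ in $x_1-x_2$, with coefficients depending on $x_1+x_2$, it lies in $\overline{\mathcal R}_{2k+1}$ by (12). Taking finite differences of $e^{\xi\cdot x}$ in $\xi_1$ and $\xi_2$ shows that it also lies in $\overline{\mathcal T}_{(k+1)^2}$. ∎

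## 4. Conclusion

For Poisson's equation on the ball and networks with one hidden layer, the width can replace the Lipschitz constants in the error bound of [1], uniformly over $C^2$ activations, exactly when $d\le6$. For the homogeneous problem the best constant has order $(m^2/\log m)^{d/4}$. The corresponding $H^s$ constant has order $(m^2/\log m)^{s-1/2}$ in every dimension $d\geq 2$.

For tanh alone we have determined the $H^s$ exponent but not the maximum-norm exponent. When $d\le6$, the latter lies between $(d-1)/2$ and $d/2$, and we do not know whether $\Gamma(\mathcal T_m)$ is finite when $d=7$. We have not proved an upper bound on the cube or for non-polynomial dictionaries. All results concern the expected loss, and estimating that loss from samples is a separate problem.
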